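\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\matches}{\mathcal{M}}
\newcommand{\matchings}{\mathfrak{M}}
\newcommand{\Ptra}{P_{\mathrm{tra}}}
\newcommand{\Pmat}{P_{\mathrm{mat}}}
\newcommand{\Pper}{P_{\mathrm{per}}}
\DeclareMathOperator{\rk}{rk}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\title{The Chv\'atal Rank of Integer Programming Models\\ for Round Robin Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Doornmalen, Hojny, Lambers and Spieksma introduced the matching and permutation formulations for round robin tournaments, and proposed Chv\'atal--Gomory cuts for the former. We determine the limits of this approach. For a large even number $n$ of teams, the relaxation of the matching formulation has Chv\'atal rank $n^{(1/2+o(1))n}$, and that of the permutation formulation has rank $n^{(1+o(1))n}$, whereas the traditional formulation has polynomial rank. Each rank refers to the integer hull in the formulation's own variables; for objectives that are sums of match costs, polynomially many iterations suffice. We also prove that separating the proposed cuts is NP-complete, which answers a question of these authors, and that a polynomial subfamily of the cuts already makes the LP bound NP-hard to compute. Finally, the largest denominator of a vertex of the matching relaxation is $n^{(1/4+o(1))n^2}$. So is the largest $k$ for which some $k$-round robin tournament cannot be split into two shorter ones.
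\end{abstract}

\section{Introduction}

Round robin tournaments are commonly scheduled by integer programming, see the survey by Rasmussen and Trick~\cite{RT}. The traditional formulation has a variable for each match and round. Van Doornmalen, Hojny, Lambers and Spieksma~\cite{DHLS} proposed two alternatives with exponentially many variables, the matching formulation and the permutation formulation. They showed that both relaxations can be solved in polynomial time, and that the matching formulation is the strongest of the three for $n\ge6$ teams. Its relaxation is integral for $n=4$, but not for $n=6$. They cut off a half-integral point with a new class of Chv\'atal--Gomory cuts, left the complexity of separating this class open, and suggested the search for further cuts.

In this paper, we ask how far such a search can lead. The Chv\'atal rank counts how often one must add \emph{all} Chv\'atal--Gomory cuts to reach the integer hull. We show that both new formulations have rank $d^{1+o(1)}$, where $d$ is their number of variables, while the traditional formulation has rank $O(n^5\log n)$. The exponential bounds concern the complete integer hull. They are thus about objectives that may price a whole round, or a team's whole sequence of opponents, arbitrarily. For sums of match costs, polynomially many iterations suffice. There the obstacle is computational: the simplest cuts of~\cite{DHLS} already make the LP bound NP-hard to compute.

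Chv\'atal, Cook and Hartmann~\cite{CCH} proved rank lower bounds for several classical relaxations. For polytopes in $[0,1]^d$, Eisenbrand and Schulz~\cite{ES} proved the upper bound $O(d^2\log d)$, Rothvo\ss{} and Sanit\`a~\cite{RS} constructed examples of rank $\Omega(d^2)$, and Del Pia~\cite{DP} recently proved the upper bound $O(d^2)$. It is known that large coefficients in the integer hull force a large rank for relaxations with small coefficients, see Benchetrit et al.~\cite{BFHW}. Our main task is to find such coefficients, with almost as many bits as there are variables, in polytopes that are completely determined by $n$. Likewise, separating $\{0,\frac12\}$-cuts is NP-hard in general, see Caprara and Fischetti~\cite{CF} and Letchford et al.~\cite{LPS}. These reductions choose the constraint matrix, so they do not settle the question in~\cite{DHLS}.

We also consider tournaments in which each pair of teams meets $k$ times. Those that cannot be split into two shorter round robins are known as indecomposable $1$-factorizations of $kK_n$, see Colbourn et al.~\cite{CCR}. Baartmans and Wallis~\cite{BW} showed that $k$ is then bounded in terms of $n$, and Bonvicini and Rinaldi~\cite{BR} constructed examples with $k$ up to $n$. We know of no earlier superpolynomial lower bound. We show that the largest such $k$ is $n^{(1/4+o(1))n^2}$, where a matching may be used in several rounds.

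The paper proceeds as follows. Section~\ref{sec:models} recalls the formulations. In Section~\ref{sec:rank}, we compare their Chv\'atal ranks (Theorem~\ref{thm:rank}). In Section~\ref{sec:cuts}, we prove that the cuts of~\cite{DHLS} are hard to separate (Theorem~\ref{thm:sep}) and to optimize over (Theorem~\ref{thm:opt}). Section~\ref{sec:krr} treats $k$-round robin tournaments and the denominators of vertices (Theorem~\ref{thm:krr}). Section~\ref{sec:conclusion} lists open questions.

\section{Definitions and formulations}\label{sec:models}

Let $T$ be a set of $n$ teams, with $n$ even, and let $R=\{1,\dots,n-1\}$ be the set of rounds. We write $\matches$ for the set of edges of the complete graph $K_n$ on $T$, called \emph{matches}, and $\matchings$ for the set of its perfect matchings. A \emph{factorization} of a graph is an ordered partition of its edges into perfect matchings, and a \emph{schedule} is a factorization of $K_n$. By K\H{o}nig's theorem, every regular bipartite graph has a factorization. Logarithms are binary, and $[E]$ equals $1$ if the statement $E$ holds and $0$ otherwise.

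\subsection{The three relaxations}

The relaxation $\Ptra$ of the \emph{traditional formulation} consists of all $x\ge0$ with
\[
\sum_{r\in R}x_{m,r}=1\quad(m\in\matches),\qquad
\sum_{m\ni i}x_{m,r}=1\quad(i\in T,\ r\in R).
\]
The \emph{matching formulation} has a variable $y_{M,r}$ for each $M\in\matchings$ and $r\in R$. Its relaxation $\Pmat$ consists of all $y\ge0$ with
\[
\sum_{M\in\matchings}y_{M,r}=1\quad(r\in R),\qquad
\sum_{r\in R}\sum_{M\ni m}y_{M,r}=1\quad(m\in\matches).
\]
The \emph{permutation formulation} has a variable $z_{i,\pi}$ for each team $i$ and each bijection $\pi\colon R\to T\setminus\{i\}$. Its relaxation $\Pper$ consists of all $z\ge0$ with
\[
\sum_{\pi}z_{i,\pi}=1\quad(i\in T),\qquad
\sum_{\pi:\,\pi(r)=j}z_{i,\pi}=\sum_{\pi:\,\pi(r)=i}z_{j,\pi}\quad(\{i,j\}\in\matches,\ r\in R).
\]
In all three cases, the integral points correspond to the schedules. Moreover, the first family of equations partitions the variables into \emph{groups} that sum to $1$. The groups correspond to matches, rounds, and teams, respectively. Given \emph{match costs} $c_{m,r}$, the variable $y_{M,r}$ has cost $\sum_{m\in M}c_{m,r}$.

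\subsection{The Chv\'atal rank}

Let $P\subseteq\R^d$ be a rational polytope, and let $P_I$ be the convex hull of its integral points. The \emph{closure} $P'$ consists of all $y\in P$ with $c^\top y\le\lfloor\max_{x\in P}c^\top x\rfloor$ for all $c\in\Z^d$. Put $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$. The \emph{Chv\'atal rank} $\rk(P)$ is the least $t$ with $P^{(t)}=P_I$. We use two standard facts without further mention: $P'$ is a rational polytope, and $F^{(t)}=F\cap P^{(t)}$ for every face $F$ of $P$, see~\cite[Chapter~23]{Sch}.

\section{Comparing the ranks of the formulations}\label{sec:rank}

We establish the bounds in five lemmata and collect them in Theorem~\ref{thm:rank}.

\subsection{Two general bounds}

The upper bound follows the scaling argument of Eisenbrand and Schulz~\cite{ES}, with the number of groups in place of the dimension. A similar replacement is made by Eisenbrand et al.~\cite{EFRW}.

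\begin{lemma}\label{lem:upper}
Let $P\subseteq\R^d_+$ be a rational polytope with $P_I\neq\emptyset$ whose variables are partitioned into $\kappa$ groups that each sum to $1$. If $c\in\{0,\dots,2^b-1\}^d$ and $t=\kappa+2\kappa(\kappa+b)$, then $c$ has the same maximum over $P^{(t)}$ as over $P_I$. In particular, $\rk(P)=O(\kappa d\log d)$.
\end{lemma}

\begin{proof}
We start with an observation.
\begin{itemize}
\item[$(*)$] If $H\subseteq P$ is a rational polytope, and there is a group in which no point of $H$ has an entry $1$, then $H'=\emptyset$.
\end{itemize}
Indeed, every variable of that group has maximum less than $1$ on $H$, and thus vanishes on $H'$.

An \emph{$\ell$-face} arises from $P$ by fixing one variable to $1$ in each of the groups $\ell+1,\dots,\kappa$. A $0$-face is empty or an integral point. By induction and $(*)$, applied to group $\ell$, every $\ell$-face $F$ without integral points has $F^{(\ell)}=\emptyset$.

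Put $c^j=\lfloor c/2^{b-j}\rfloor$ for $0\le j\le b$. We show by induction on $\ell+j$ that, for every $\ell$-face $F$, the maximum of $c^j$ after $\kappa+2\kappa(\ell+j)$ closures equals its maximum $\mu$ over $F_I$. We may assume $\ell,j\ge1$ and $F_I\neq\emptyset$. Let $G$ be the result of applying $\kappa+2\kappa(\ell+j-1)$ closures to $F$. Since $c^j-2c^{j-1}$ is a $0/1$-vector, the hypothesis for $j-1$ shows that $c^j$ is at most $\mu+\kappa$ on $G$. The hypothesis for $\ell-1$ shows that $c^j$ is at most $\mu$ at all points of $G$ with an entry $1$ in group $\ell$.

Suppose that $c^j$ is at most $\beta$ on $G^{(i)}$, for an integer $\beta>\mu$. By $(*)$, the face of $G^{(i)}$ on which $c^j$ equals $\beta$ has an empty closure. Hence $c^j$ is less than $\beta$ on $G^{(i+1)}$, and at most $\beta-1$ on $G^{(i+2)}$. Thus $2\kappa$ further closures complete the induction.

By Cramer's rule, $P_I$ has an integral description with coefficients of absolute value at most $d!$. As the variables sum to $\kappa$, we can shift all coefficients into $\{0,\dots,2d!\}$. This gives the rank bound.
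\end{proof}

For the lower bound, we follow a sequence of points along a ray, as in~\cite[Lemma~2.1]{CCH} and~\cite{RS}.

\begin{lemma}\label{lem:ray}
Let $v_1,\dots,v_s$ be integral points of a rational polytope $P\subseteq\R^d$, let $\bar v$ be their average, and let $u\in\Z^d$ satisfy $\bar v+u/s\in P$. Let $K$ be a positive integer that divides $c^\top u$ whenever $c\in\Z^d$ is constant on $v_1,\dots,v_s$. Then
\[
y_t:=\bar v+\frac{u}{s(s+1)^t}\in P^{(t)}\qquad\text{for all $t\ge0$ with $(s+1)^t\le K$.}
\]
\end{lemma}

\begin{proof}
The case $t=0$ is assumed. Let $t\ge1$ and $y_{t-1}\in P^{(t-1)}$, so that $y_t\in P^{(t-1)}$ by convexity. Let $c\in\Z^d$, and let $\delta$ be its maximum over $P^{(t-1)}$. Put $\eta=c^\top(y_t-\bar v)$ and $\mu=\max_jc^\top v_j\le\lfloor\delta\rfloor$.

If $\eta\ge1/s$, then $c^\top y_t=c^\top y_{t-1}-s\eta\le\delta-1$. Now let $\eta<1/s$. If $c$ is not constant on the $v_j$, then $c^\top\bar v\le\mu-1/s$, and so $c^\top y_t<\mu$. If it is constant, then $c^\top u$ is a multiple of $K$ that is less than $(s+1)^t\le K$. Hence $\eta\le0$ and $c^\top y_t\le\mu$. In each case, $c^\top y_t\le\lfloor\delta\rfloor$.
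\end{proof}

\subsection{A rigid family of factorizations}

We next construct factorizations in which each of three perfect matchings stores a counter. The other matchings force two counters to agree and the third to be one ahead. Giving counter value $i$ the weight $(-2)^i$ then yields an equation with very large coefficients. The difficulty is that the counters must take almost as many values as there are perfect matchings. We achieve this by storing them modulo many primes, so that every other matching has to check only one residue.

Fix an integer $q\ge3$, an even integer $g\ge2$, and an integer $\lambda\ge\log q$. Put
\[
\Delta=4gq,\qquad Z=g+8\lambda .
\]
Let $\Gamma$ be the disjoint union of $Z$ copies of $K_{\Delta,\Delta}$, called \emph{zones}. In a factorization $(G_1,\dots,G_\Delta)$ of $\Gamma$, the edges of $G_a$ are said to have \emph{color} $a$.

\begin{lemma}\label{lem:family}
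There are coprime integers $D_1,D_2\ge10$ with
\[
D:=D_1D_2\ge(q/3)^{g\Delta}\,2^{-g^2},
\]
and factorizations $F(i,\tau)=(F_a(i,\tau))_{a=1}^{\Delta}$ of $\Gamma$, for $i\in\Z$ and $\tau\in\{1,2,3\}$, with the following properties. We say that a function of $i$ has a \emph{short period} if it has period $D_1$ or period $D_2$.
\begin{enumerate}
\item[(a)] For $a\le3$, we have $F_a(i,\tau)=N_a(i+[a=\tau])$, where the perfect matchings $N_a(i)$ and $N_a(j)$ are equal if and only if $i\equiv j\pmod D$.
\item[(b)] For fixed $\tau$, each $F_a(i,\tau)$ with $a>3$ has a short period. So does the restriction of $F(i,\tau)$ to any one zone.
\item[(c)] If $G$ is a factorization of $\Gamma$ in which each $G_a$ equals some $F_a(i_a,\tau_a)$, then $G=F(i,\tau)$ for some $i$ and $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta$ divide $\Delta$. Cut both sides of a zone into blocks of size $\delta$, numbered modulo $\Delta/\delta$, and classify the edges by the difference of their block numbers. This splits the zone into $\Delta/\delta$ spanning subgraphs, which we call \emph{$\delta$-layers}. Each consists of $\Delta/\delta$ disjoint copies of $K_{\delta,\delta}$.

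A $q$-layer has $Q=(q!)^{4g}$ perfect matchings, and
\[
(q/3)^\Delta\le Q,\qquad 3Q\le q^\Delta\le2^{\lambda\Delta}.
\]
By Bertrand's postulate, there are primes $p_t\in(Q/2^t,Q/2^{t-1}]$ for $t=1,\dots,g$. Let $D_1$ be the product of the first $g/2$ of them, and $D_2$ the product of the others. These numbers satisfy the stated bounds. Choose pairwise disjoint sets $H_{t,a}\subseteq\{4,\dots,\Delta\}$ of $q-1$ colors each, for $t\le g$ and $a\le3$, and put $H_t=H_{t,1}\cup H_{t,2}\cup H_{t,3}$.

\emph{The first $g$ zones store the counters.} In zone $t$, reserve one $q$-layer for each $a\le3$. For each residue modulo $p_t$, choose a factorization of this layer with the colors $\{a\}\cup H_{t,a}$, such that different residues have different matchings of color $a$. This is possible as $p_t\le Q$. In $F(i,\tau)$, use the factorization for the residue of $i+[a=\tau]$. The rest of the zone receives a fixed factorization with the remaining colors.

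\emph{The other $8\lambda$ zones link the colors.} List the colors of $H_1$, then those of $H_2$, and so on. Call each pair of consecutive colors a \emph{link}. The \emph{message} of a link in $F(i,\tau)$ is $(\tau,\,i\bmod p_t)$ if both of its colors lie in $H_t$, and it is $\tau$ if they lie in different sets $H_t$. Split the links into four batches, according to the parity of their position and to whether their first color lies in $H_1\cup\dots\cup H_{g/2}$. The links of a batch are pairwise disjoint, so there are at most $\Delta/2$ of them.

Give each batch $2\lambda$ zones, and give each of its links one $2$-layer in each of these zones. A link then owns $\lambda\Delta$ disjoint $4$-cycles, which can be factorized with its two colors in $2^{\lambda\Delta}\ge3Q$ ways. Assign different ways to different messages, and let $F(i,\tau)$ use the way assigned to its message. The rest of each zone receives a fixed factorization with the remaining colors.

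Property (a) follows from the Chinese remainder theorem. The matching of a color in $H_t$ depends only on $\tau$ and $i\bmod p_t$, and all other colors $a>3$ have fixed matchings. Each zone involves only the primes in $D_1$ or only those in $D_2$. This proves (b).

Let $G$ be as in (c), and consider a link with colors $a$ and $a'$. On the $4$-cycles of this link, $G_a$ and $G_{a'}$ are disjoint perfect matchings, so each determines the other. Hence $(i_a,\tau_a)$ and $(i_{a'},\tau_{a'})$ produce the same message. It follows that all listed colors have the same $\tau_a=\tau$, and that all colors of $H_t$ have the same residue $i_a\bmod p_t$. By the Chinese remainder theorem, there is an $i$ with $G_a=F_a(i,\tau)$ for all $a>3$. Now let $a\le3$. In a zone $t\le g$, both $G_a$ and $F_a(i,\tau)$ consist of the edges of the reserved layer that the colors of $H_{t,a}$ leave unused. In the other zones, color $a$ is fixed. Thus $G=F(i,\tau)$.
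\end{proof}

\subsection{From factorizations to schedules}

The colors can play the role of rounds or the role of teams.

\begin{definition}
A \emph{round embedding} identifies $\Gamma$ with a subgraph of $K_n$ and specifies a schedule in which all edges of $\Gamma$ are played in rounds $1,\dots,\Delta$.

A \emph{team embedding} singles out teams $1,\dots,\Delta$, and identifies the left vertices of $\Gamma$ with distinct other teams and the right vertices with distinct rounds. It specifies a schedule in which, for each zone, all matches between teams $1,\dots,\Delta$ and the teams of the zone are played in the rounds of the zone.
\end{definition}

Given an embedding, every factorization $G$ of $\Gamma$ yields a schedule $S(G)$. For a round embedding, we play the edges of $G_a$ in round $a$. For a team embedding, we let team $a$ meet team $j$ in round $r$ whenever $\{j,r\}\in G_a$. All other matches keep their rounds.

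\begin{lemma}\label{lem:embed}
If $n\ge2(Z+1)\Delta$, then $\Gamma$ has a round embedding. If $n=(Z+2)\Delta+2f$ with $0\le f\le\Delta/2$, then $\Gamma$ has a team embedding.
\end{lemma}

\begin{proof}
For the first claim, split $T$ into two halves and place $\Gamma$ between them. At least $\Delta$ teams remain in each half, and we join these by a $\Delta$-regular bipartite graph. Factorize its union with $\Gamma$ in rounds $1,\dots,\Delta$. Then factorize the remaining edges between the halves, and let $M$ be one of the matchings obtained in this step. If $n/2$ is even, finish by factorizing both halves in parallel. If $n/2$ is odd, partition the edges of one half into $n/2$ matchings that each miss a different single team, and copy them to the other half along $M$. Instead of playing $M$ as a round, use its edges to complete these pairs of matchings.

For the second claim, write $\Delta=2^jo$ with $j\ge2$ and $o$ odd, and consider the ring $\mathcal S=\mathbb F_{2^j}\times\Z_o$. Let $\alpha=(\omega,1)$ with $\omega\notin\{0,1\}$, so that $\alpha$ and $1+\alpha$ are units. Choose an additive subgroup $\mathcal S_0$ of index $2$, and a set $C\subseteq\mathcal S\setminus\mathcal S_0$ of size $f$. Put $\ell=Z+1$, which is odd. Partition the teams into
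\[
A=\{1,\dots,\Delta\},\qquad B_s=\{s\}\times\mathcal S\quad(s\in\Z_\ell),\qquad X=C\times\{-,+\}.
\]
For each $s\in\Z_\ell$, take a set $R_s$ of $\Delta$ new rounds, indexed by $\mathcal S$. In these rounds, play all matches between $A$ and $B_s$, and all matches between $B_{s-i}$ and $B_{s+i}$ for $1\le i\le(\ell-1)/2$. For $i=1$, let $(s-1,x)$ meet $(s+1,y)$ in the round with index $\alpha x+y$. Every pair of sets among $A$ and the $B_s$ is covered once.

For each $\gamma\in C$, every round of $R_s$ contains exactly one match between $(s-1,x)$ and $(s+1,x+\gamma)$, because $1+\alpha$ is a unit. Cancel this match, and let its two teams play $(\gamma,-)$ and $(\gamma,+)$, respectively. Now each round is a perfect matching of $T$, and each team of $X$ meets each team of each $B_s$ once.

The cancelled matches form a $2f$-regular graph on $\bigcup_sB_s$. It is bipartite, since exactly one of $x$ and $x+\gamma$ lies in $\mathcal S_0$. Together with the matches inside the sets $B_s$, it can therefore be played in $2f+\Delta-1$ rounds. In the same rounds, $A\cup X$ plays a single round robin. Any $Z$ of the pairs $(B_s,R_s)$ can serve as the zones.
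\end{proof}

\begin{lemma}\label{lem:lower}
If $\Gamma$ has a round embedding, then $\rk(\Pmat)\ge D/(2\log(3D))$. If it has a team embedding, then the same bound holds for $\rk(\Pper)$.
\end{lemma}

\begin{proof}
Let $P$ be the polytope in question. For $a\le\Delta$, let group $a$ be the group of round $a$ or team $a$, respectively. The variable that $S(G)$ selects in group $a$ depends only on $G_a$, and it determines $G_a$. The variable selected in any other group depends on the restriction of $G$ to at most one zone.

Let $v(i,\tau)\in P$ be the point of the schedule $S(F(i,\tau))$. For $a\le3$, let $e_a(i)$ be the unit vector of the variable in group $a$ that corresponds to $N_a(i)$, and put $e(i)=e_1(i)+e_2(i)+e_3(i)$. The operator
\[
\nabla\varphi(i)=\varphi(i+D_1+D_2)-\varphi(i+D_1)-\varphi(i+D_2)+\varphi(i)
\]
annihilates all functions with a short period. Hence Lemma~\ref{lem:family}(a) and (b) give
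\begin{equation}\label{eq:sum}
v(i,1)+v(i,2)+v(i,3)=e(i+1)+2e(i)+\rho(i),\qquad\text{where }\nabla\rho=0.
\end{equation}
Put $L=D-2$ and $h=L-D_1-D_2\ge D/2$. We apply Lemma~\ref{lem:ray} to the $s=3L$ points $v(i,\tau)$ with $0\le i<L$, the vector $u=\nabla e(h)$, and $K=2^h$.

\emph{Feasibility.} Consider the coefficient of the variable $e_a(i)$ in one of the equations that define $P$. As a function of $i$, it is either constant or, up to sign, the indicator that a fixed edge of $\Gamma$ lies in $N_a(i)$. By Lemma~\ref{lem:family}(b), it has a short period. Thus adding a multiple of $u$ preserves all equations. The variables $e_a(i)$ with $0\le i\le L$ are distinct, and each has value at least $1/s$ in $\bar v$. The vector $u$ is supported on these variables and has entries in $\{0,\pm1\}$. Hence $\bar v+u/s\in P$.

\emph{Divisibility.} Let $c$ be integral and constant on the $s$ points. Multiplying~\eqref{eq:sum} by $c$ and applying $\nabla$ gives $c^\top\nabla e(i+1)=-2\,c^\top\nabla e(i)$ for $0\le i<h$. So $c^\top u=(-2)^hc^\top\nabla e(0)$ is divisible by $K$.

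Lemma~\ref{lem:ray} now yields $y_t\in P^{(t)}$ for $t=\lfloor h/\log(s+1)\rfloor$. Since $t+1\ge D/(2\log(3D))$, it remains to show that $y_t\notin P_I$.

Define $w$ by $w^\top e_a(i)=(-2)^i$ for $a\le3$ and $0\le i\le L$, with all other entries zero. Let $v$ be an integral point of $P$ whose support lies in that of $\bar v$. In each group $a\le\Delta$, it selects the variable of some $F_a(i_a,\tau_a)$. These perfect matchings of $\Gamma$ are pairwise disjoint: for a round embedding because each match is played once, and for a team embedding because each team has one opponent per round. By Lemma~\ref{lem:family}(c), they form some $F(i,\tau)$. Thus, for $a\le3$, the point $v$ selects $e_a(j_a)$ with $0\le j_a\le L$ and $j_a\equiv i+[a=\tau]\pmod D$. As $L+1<D$, two of the $j_a$ equal some $j$, and the third equals $j+1$. Therefore
\[
w^\top v=2(-2)^j+(-2)^{j+1}=0.
\]
In particular, $w^\top\bar v=0$. The support of $y_t$ lies in that of $\bar v$, so $y_t\in P_I$ would imply $w^\top y_t=0$, and hence $w^\top u=0$. However,
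\[
w^\top u=3(-2)^h\big((-2)^{D_1}-1\big)\big((-2)^{D_2}-1\big)\neq0.\qedhere
\]
\end{proof}

We can now compare the three formulations.

\begin{theorem}\label{thm:rank}
As the even number $n$ tends to infinity,
\[
\rk(\Ptra)=O(n^5\log n),\qquad
\rk(\Pmat)=n^{(1/2+o(1))n},\qquad
\rk(\Pper)=n^{(1+o(1))n}.
\]
Moreover, every integral description of $(\Pmat)_I$ has a coefficient with at least $n^{(1/2-o(1))n}$ bits, and every integral description of $(\Pper)_I$ has one with at least $n^{(1-o(1))n}$ bits.
\end{theorem}

\begin{proof}
The formulations have $\binom n2$, $n-1$ and $n$ groups, respectively. Their numbers of variables are $O(n^3)$, $(n-1)\cdot(n-1)!!=n^{(1/2+o(1))n}$, and $n!$. Lemma~\ref{lem:upper} thus gives the upper bounds.

For the lower bounds, let $\lambda=\lceil\log n\rceil$ and $g=2\lambda^2$, so that $Z=(1+o(1))g$. Choose
\[
q=\Big\lfloor\frac{n}{8g(Z+1)}\Big\rfloor\ \text{ for }\Pmat,\qquad
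q=\Big\lfloor\frac{n}{4g(Z+2)}\Big\rfloor\ \text{ for }\Pper.
\]
In the first case, $n\ge2(Z+1)\Delta$ and $g\Delta=(\frac12-o(1))n$. In the second case, $0\le n-(Z+2)\Delta<4g(Z+2)\le\Delta$ for large $n$, and $g\Delta=(1-o(1))n$. In both cases, $\log q=(1-o(1))\log n$, and so $\log D\ge(1-o(1))g\Delta\log n$. Lemmata~\ref{lem:embed} and~\ref{lem:lower} give the stated ranks.

Finally, a description with $b$-bit coefficients would give rank $O(n(n+b))$ by Lemma~\ref{lem:upper}.
\end{proof}

\begin{remark}\label{rem:costs}
The lower bounds do not apply to objectives given by match costs. Indeed, $(\Ptra)_I$ has a description whose coefficients have $O(n^3\log n)$ bits. Substitute $x_{m,r}=\sum_{M\ni m}y_{M,r}$ and apply Lemma~\ref{lem:upper} to each inequality. This shows that, after $O(n^4\log n)$ closures of $\Pmat$, the LP value equals the integer optimum for all match costs. The same argument applies to $\Pper$.
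\end{remark}

\section{The complexity of strengthening the matching formulation}\label{sec:cuts}

Let $A$ be a set of pairwise disjoint matches and let $B\subseteq R$, where $|A|+|B|$ is odd. The cuts of~\cite[Proposition~4.3]{DHLS} are
\begin{equation}\label{eq:cut}
\sum_{r\in R}\sum_{M\in\matchings}\Big\lceil\frac{|M\cap A|+[r\in B]}{2}\Big\rceil y_{M,r}\ \ge\ \frac{|A|+|B|+1}{2}.
\end{equation}
We call the $O(n^5)$ cuts with $|A|=2$ and $|B|=1$ \emph{simple}; these are the cuts of~\cite[Lemma~4.2]{DHLS}.

Call a pair $(M,r)$ \emph{odd} if $|M\cap A|+[r\in B]$ is odd, and let the \emph{odd weight} of $y$ be the sum of $y_{M,r}$ over all odd pairs. Without the rounding, the left-hand side of~\eqref{eq:cut} equals $(|A|+|B|)/2$ on $\Pmat$. Hence $y\in\Pmat$ satisfies~\eqref{eq:cut} if and only if its odd weight is at least $1$.

Both reductions below prescribe a small part of a schedule, as the following lemma permits.

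\begin{lemma}\label{lem:evans}
Consider a properly edge-colored simple bipartite graph with at most $\nu$ vertices per side and colors in $\{1,\dots,\nu\}$. In polynomial time, one can find a schedule for $4\nu$ teams that plays each edge of the graph in the round given by its color.
\end{lemma}

\begin{proof}
Evans~\cite{Ev} proved that every partial Latin square of order $\nu$ extends to a Latin square of order $2\nu$; the extension is found by bipartite matching. This factorizes $K_{2\nu,2\nu}$. Afterwards, both sides play a single round robin.
\end{proof}

If a cycle $C$ alternates with respect to a perfect matching $M$, then \emph{switching} $C$ replaces $M$ by the symmetric difference of $M$ and $C$.

\subsection{Separating the cuts}

\begin{problem}[Separation]\label{prob:sep}
Given an even $n$ and a rational point $y\in\Pmat$, as the list of its nonzero entries, decide whether $y$ violates an inequality~\eqref{eq:cut}.
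\end{problem}

\begin{theorem}\label{thm:sep}
Problem~\ref{prob:sep} is NP-complete, even if $y$ is integral in all but three rounds.
\end{theorem}

\begin{proof}
The pair $(A,B)$ is a certificate. For hardness, we reduce from Max-Cut~\cite{GJ} in the following form: given a graph $(U,E)$ and an integer $1\le\beta\le|E|$, decide whether some $S\subseteq U$ leaves fewer than $\beta$ edges uncut.

Take vertex-disjoint $4$-cycles $C'$, $C''$, and $C_u$ for $u\in U$. By Lemma~\ref{lem:evans}, there is a schedule $(M_r)_{r\in R}$ in which each $C_u$ alternates between rounds 1 and 2, the cycle $C'$ between rounds 1 and 3, and the cycle $C''$ between rounds 2 and 3. For $p\in[0,1]$, define $y^p$ by the following table, in which each entry describes a matching obtained from $M_r$. In each round $r>3$, the matching $M_r$ has weight $1$.
\[
\begin{array}{c|l|c}
r&\text{switched cycles}&\text{weight of each matching}\\ \hline
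1&\text{none}&1/2\\
1&C',C_u,C_v,\ \text{for an edge }uv\in E&1/(2|E|)\\ \hline
2&\text{none}&1/2\\
2&C'',C_u,C_v,\ \text{for an edge }uv\in E&1/(2|E|)\\ \hline
3&\text{none, or both $C'$ and $C''$}&(1-p)/2\\
3&\text{only $C'$, or only $C''$}&p/2
\end{array}
\]
Each cycle is switched with the same total weight in its two rounds, so $y^p\in\Pmat$. The point $y^0$ is a convex combination of schedules: switch nothing with probability $1/2$, and otherwise switch $C',C'',C_u,C_v$ for a random edge $uv$. Our instance is $y^p$ with $p=\beta/|E|$.

Suppose that $(A,B)$ gives a violated cut. If $|A\cap C'|$ or $|A\cap C''|$ were even, then $y^p$ would have the same odd weight as $y^0$, which is at least $1$. So both numbers are odd. Let $b_r=1$ if $(M_r,r)$ is odd, and $b_r=0$ otherwise. Then $\sum_rb_r\equiv|A|+|B|\equiv1\pmod2$, and violation forces $b_r=0$ for $r>3$.

If $b_1\neq b_2$, then corresponding entries of rounds 1 and 2 have opposite parities, so these rounds contribute odd weight $1$. If $b_1=b_2=1$, then $M_1$ and $M_2$ already contribute $1$. Hence $b_1=b_2=0$ and $b_3=1$.

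Let $S=\{u\in U:|A\cap C_u|\text{ is odd}\}$, and let $S$ leave $\beta'$ edges uncut. In rounds 1 and 2, the entry of an edge is odd exactly if that edge is uncut. Round 3 contributes $1-p$. So the odd weight equals
\begin{equation}\label{eq:odd}
1-p+\beta'/|E|=1+(\beta'-\beta)/|E|,
\end{equation}
and violation means that $\beta'<\beta$.

Conversely, let $S$ leave $\beta'<\beta$ edges uncut. Let $A$ contain one match from each of $C'$, $C''$, and $C_u$ for $u\in S$. These matches are pairwise disjoint. Choose $B$ such that $b_r=[r=3]$ for all $r$. Then $|A|+|B|$ is odd, and~\eqref{eq:odd} shows that the cut is violated.
\end{proof}

\subsection{Computing the strengthened bound}

The simple cuts can be separated by enumeration. Nevertheless, unless $\mathrm P=\mathrm{NP}$, they cannot be added without losing polynomial solvability.

\begin{theorem}\label{thm:opt}
For each $n$, strengthen $\Pmat$ by any family of valid inequalities that includes all simple cuts. Given match costs in $\{0,1\}$, it is NP-hard to decide whether the strengthened relaxation has minimum $0$.
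\end{theorem}

\begin{proof}
We reduce from Exact Cover by 3-Sets~\cite{GJ}. Let $U$ be the ground set. For each given triple $S$, create three new elements, and arrange the six elements cyclically such that old and new elements alternate. For every element $u$, old or new, create teams $u^-$ and $u^+$ that meet in round 1. Give each triple $S$ its own round $r_S\neq1$. This round contains the set $E_S$ of the six matches $\{u^+,v^-\}$ in which $v$ follows $u$ in the cyclic order of $S$. The sets $E_S$ are disjoint, as each of their matches involves a new element. Together with six matches of round 1, the set $E_S$ forms a $12$-cycle $C_S$. Extend this assignment to a schedule by Lemma~\ref{lem:evans}.

Each match has cost $0$ in its round of this schedule, except that $\{u^-,u^+\}$ has cost $1$ in round 1 for every $u\in U$. In addition, the matches of $E_S$ have cost $0$ in round 1, and those of $C_S\setminus E_S$ have cost $0$ in round $r_S$. All other costs are $1$.

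Given an exact cover, the cycles $C_S$ of its triples are vertex-disjoint. Switching each of them in rounds 1 and $r_S$ yields a schedule of cost $0$.

Conversely, let $y\in\Pmat$ have cost $0$ and satisfy the simple cuts. Consider the cut in which $A$ consists of two matches of $E_S$ and $B=\{1\}$. These matches are used only in rounds 1 and $r_S$. The matches of cost $0$ in round $r_S$ form the cycle $C_S$ and isolated edges, so a matching used there contains both matches of $A$ or neither. Thus only round 1 contributes odd weight, and all pairs $(M,1)$ used by $y$ must be odd. It follows that every matching $M$ used in round 1 contains all or none of $E_S$, for each $S$.

Fix such an $M$. For $u\in U$, it covers $u^+$ by exactly one match of cost $0$, and this match belongs to some $E_S$ with $u\in S$. Hence the triples with $E_S\subseteq M$ form an exact cover.
\end{proof}

\section{An extension: indecomposable $k$-round robin tournaments}\label{sec:krr}

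Up to the order of its rounds, a \emph{$k$-round robin} is a multiset of perfect matchings that contains each match $k$ times. It is \emph{indecomposable} if it contains no $k'$-round robin with $0<k'<k$. For $k\ge2$, such a tournament cannot be reordered into phases. These tournaments are closely related to the vertices of
\[
Q_n=\Big\{w\in\R_+^{\matchings}:\ \sum_{M\ni m}w_M=1\ \text{ for all }m\in\matches\Big\},
\]
which is the image of $\Pmat$ under $w_M=\sum_ry_{M,r}$. The \emph{denominator} of a rational vector $w$ is the least positive integer $k$ for which $kw$ is integral.

We use a theorem of Alon and Vu~\cite{AV}, who applied it to indecomposable regular hypergraphs: for powers of two $\nu\to\infty$, there are nonsingular $\pm1$-matrices of order $\nu$ whose inverse has an entry of absolute value at least $\nu^{(1/2-o(1))\nu}$. We connect many such matrices in series, using almost every match as a row.

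\begin{lemma}\label{lem:tiny}
For large even $n$, some vertex of $Q_n$ has a positive entry that is at most $n^{-(1/4-o(1))n^2}$.
\end{lemma}

\begin{proof}
Let $\nu$ be the largest power of two that is at most $n/\log n$, and let $\Lambda$ be a matrix as above. Write $\mathbf e$ for the first unit vector. After permuting rows and columns and negating columns, we may assume that $\xi=-\Lambda^{-1}\mathbf e$ is nonnegative and that $\xi_1\ge\nu^{(1/2-o(1))\nu}$.

\emph{Reserving matches.} Place the teams on a circle, and let the graph $W$ join the teams at distance at most $\sigma=2\nu+10$. Every matching with at most $\nu+4$ matches can be \emph{completed} to a perfect matching with edges of $W$, by pairing consecutive uncovered teams.

Moreover, every $U\subseteq T$ with $3\le|U|\le n-3$ is left by more than $2\sigma$ edges of $W$. To see this, note that any $\sigma+1$ consecutive teams form a clique. If one of these cliques has at least three teams on each side of the cut, it contributes at least $3(\sigma-2)>2\sigma$ edges. Otherwise, sliding along the circle shows that the same side has at most two teams in each of them. Each team on this side then has at least $2\sigma-2$ neighbors on the other side, which again suffices.

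By Edmonds' theorem~\cite{Ed}, nonnegative edge weights are a nonnegative combination of perfect matchings if all weighted degrees are equal and every odd cut has at least this common weight. This therefore holds for all weights on $W$ that have equal degrees and are sufficiently close to the all-ones vector.

\emph{Forming blocks.} Chetwynd and Hilton~\cite{CH} proved that every regular graph of even order $n$ and degree at least $6n/7$ has a factorization. Apply this to the complement of $W$, and cut each factor into \emph{blocks} of $\nu+4$ matches, with fewer than $\nu+4$ matches left over. This gives $J=(1-o(1))n^2/(2\nu)$ blocks, which we number arbitrarily. For $\beta=J,\dots,1$, name the matches of block $\beta$ by $0,1,\dots,\nu,a_1,a_2,a_3$. For $\beta<J$, do this such that the at most two matches of block $\beta$ that share a team with match $1$ of block $\beta+1$ are among $a_1,a_2,a_3$.

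In block $\beta$, consider the sets
\begin{gather*}
S^\beta_j=\{0\}\cup\{i:\Lambda_{ij}=1\}\qquad(j=1,\dots,\nu),\\
T^\beta_1=\{1,\dots,\nu,a_2,a_3\},\qquad T^\beta_2=\{a_1,a_3\},\qquad T^\beta_3=\{a_1,a_2\}.
\end{gather*}
Put $S^0_1=\emptyset$. Then, for $0\le\beta<J$, add match $1$ of block $\beta+1$ to $S^\beta_1$. All these sets are distinct matchings. Fix a completion of each, and call the resulting perfect matchings \emph{special}.

Give weights to the special matchings, writing $x^\beta_j$ for the weight that belongs to $S^\beta_j$. We determine when they cover all matches of block $\beta$ with the same total weight $\ell_\beta$. The matches $a_1,a_2,a_3$ require that each $T^\beta_i$ has weight $\ell_\beta/2$. Match $0$ requires $\sum_jx^\beta_j=\ell_\beta$. Match $i\ge1$ then requires
\[
\tfrac12\big(\ell_\beta+(\Lambda x^\beta)_i\big)+\tfrac12\ell_\beta+[i=1]\,x^{\beta-1}_1=\ell_\beta .
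\]
These last conditions are equivalent to
\begin{equation}\label{eq:chain}
x^\beta=2x^{\beta-1}_1\,\xi .
\end{equation}

\emph{Finding the vertex.} Call a perfect matching \emph{neutral} if it contains all or none of each block. No special matching is neutral. Let $\Phi$ be the face of $Q_n$ in which only special and neutral matchings have positive weight. On $\Phi$, the special matchings cover each block uniformly, so~\eqref{eq:chain} gives $(2\xi_1)^Jx^0_1=x^J_1\le1$.

We show that $\Phi$ contains a point with $x^0_1>0$. Choose a very small $x^0_1>0$, and define the other special weights by the conditions above. They are nonnegative. Let $\ell=\max_\beta\ell_\beta$. Give weight $1-\ell$ to each factor of the complement of $W$, weight $\ell-\ell_\beta$ to a completion of block $\beta$, and weight $\ell$ to a completion of each left-over match. These matchings are neutral, and each match outside $W$ is now covered with weight $1$. The remaining demand on $W$ has equal degrees, since all matchings used are perfect. It tends to the all-ones vector as $x^0_1\to0$. Hence it can be met by perfect matchings of $W$, which are neutral.

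So some vertex of $\Phi$, and thus of $Q_n$, satisfies
\[
0<x^0_1\le\xi_1^{-J}\le\nu^{-(1/2-o(1))\nu J}=n^{-(1/4-o(1))n^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:krr}
As the even number $n$ tends to infinity, the largest denominator of a vertex of $\Pmat$ is $n^{(1/4+o(1))n^2}$. The same holds for the largest $k$ for which an indecomposable $k$-round robin on $n$ teams exists.
\end{theorem}

\begin{proof}
Let $w$ be the vertex from Lemma~\ref{lem:tiny}, and let $k\ge n^{(1/4-o(1))n^2}$ be its denominator. The preimage of $w$ is a nonempty face of $\Pmat$, and the denominator of each vertex of this face is a multiple of $k$. Furthermore, $kw$ is a $k$-round robin. If it contained a $k'$-round robin $w'$ with $0<k'<k$, then $w$ would be a convex combination of the points $w'/k'$ and $(kw-w')/(k-k')$ of $Q_n$. As $w$ is a vertex, $k'w=w'$ would be integral, a contradiction. This proves both lower bounds.

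The systems that define $\Pmat$ and $Q_n$ have at most $\binom n2+n-1$ equations, and at most $n/2+1$ ones per column. By Cramer's rule and Hadamard's inequality, all their vertices have denominator at most
\[
H=(n/2+1)^{(\binom n2+n-1)/2}=n^{(1/4+o(1))n^2}.
\]
By Carath\'eodory's theorem, a $k$-round robin can be written as $\sum_j\mu_jk_jw^j$, with $\mu_j\ge0$ and at most $|\matchings|$ vertices $w^j$ of $Q_n$, where $k_j$ is the denominator of $w^j$. If some $\mu_j\ge1$, then the tournament contains the $k_j$-round robin $k_jw^j$, and indecomposability gives $k=k_j\le H$. Otherwise, $k=\sum_j\mu_jk_j\le|\matchings|H=n^{(1/4+o(1))n^2}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The matching formulation has the strongest relaxation of the three models, and it is integral for four teams. For large $n$, however, its Chv\'atal rank and its denominators reach the general upper bounds up to a factor $1+o(1)$ in the exponent. Its known cuts are hard to separate, and already the simple ones make the bound hard to compute.

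Several questions remain. Our estimates do not decide whether $\rk(\Pmat)$ exceeds the number of variables. For match costs, we do not know how close the bound of $O(n^4\log n)$ closures in Remark~\ref{rem:costs} is to the truth. Finally, the points in the proof of Theorem~\ref{thm:sep} need not be vertices of $\Pmat$, and it would be useful to know whether separation remains hard for vertices.

\end{document}
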